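\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bl}{\bm{\lambda}}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\ord}{ord}

\title{Generic Optimal Controls for Complete Odd Circulant Evolutionary Games Have Differential Order $2N-3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of steering rock-paper-scissors with an odd number $N\geq 3$ of strategies toward equilibrium by adjusting the winner's payoff, with an unconstrained control and quadratic cost. Griffin and Fan showed that, after quasi-linearization, the optimal control obeys a second order polynomial differential equation, and they derived a closed form for a large-$N$ approximation. We determine how far such results extend to the exact replicator dynamics. Every optimal control satisfies a polynomial differential equation of order at most $2N-3$. For every positive control weight, every finite horizon and almost every initial state, it satisfies none of lower order. This remains true if the coefficients are classical functions of time in the sense of Painlev\'e and Umemura, chosen separately for each trajectory. In particular, these controls have no classical closed form, even for $N=3$. We also show that the optimality system has no rational first integral independent of its Hamiltonian.
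\end{abstract}

\section{Introduction}

Cyclic dominance is observed in lizards \cite{SL96} and bacteria \cite{KRFB02}, and it is often modeled by replicator dynamics with a circulant payoff matrix \cite{HS98}. In the complete odd circulant game, each of $N=2n+1$ strategies beats $n$ of the others and loses to the rest. The zero-sum version is completely integrable, by work of Itoh \cite{I87} and Bogoyavlensky \cite{B88}. Paik and Griffin \cite{PG22} extend this to other tournaments.

Griffin and Belmonte \cite{GB17} study the optimal control of a three-strategy cyclic game. Griffin and Fan \cite{GF} pose the problem for all odd $N$, with a control $\gamma$ added to the winner's payoff at a cost weighted by $r>0$. They linearize the two vector fields of the system at the interior equilibrium $\bu^*$. The linearized fields commute, so the co-state can be eliminated, and the optimal control of this quasi-linearized problem satisfies
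\begin{equation}
r\ddot\gamma+r\gamma\dot\gamma+\frac{n}{N^2}\gamma\left(r\gamma^2+C\right)=0,\qquad C=\norm{\bu(t_f)-\bu^*}^2 .
\label{eqn:GF}
\end{equation}
The order is two for every $N$, and a large-$N$ approximation is solved by a hyperbolic tangent. They point out that the exact fields do not commute. That stops their derivation, but it leaves open whether another argument gives a low order equation or a closed form for the exact problem. Other work treats Lie brackets and controllability of replicator systems \cite{RK20}, and numerical approximation of optimal controls in two-strategy games \cite{NFG22}. We know of no earlier lower bound or non-integrability result for the problem in \cite{GF}.

In this paper we find the exact order. The idea of reading global obstructions from the variational equations along a special solution is due to Ziglin \cite{Z82} and was developed by Morales-Ruiz, Ramis and Sim\'o \cite{MRS07}. It has been applied in optimal control, for example to the minimum-time Kepler problem \cite{OCCF18}. Casale and Weil \cite{CW18} use variational equations, and Jaoui \cite{J16} uses specialization, to prove transcendence properties of generic solutions. Non-integrability alone does not determine the order of an individual solution. To do that, we add strategies to the game one at a time and show that each contributes two new transcendental functions. The passage to classical coefficients uses a theorem of Eagles and Jimenez \cite{EJ24}, in the form given by Kumbhakar and Srinivasan \cite{KS25}.

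Our main results hold for every odd $N\geq3$, every $r>0$ and every finite horizon $t_f>0$:
\begin{enumerate}
\item Every optimal control of the exact problem satisfies a polynomial equation $\Phi(C,\gamma,\dots,\gamma^{(2N-3)})=0$, with $C$ as in Equation \ref{eqn:GF}. For almost every initial state, no optimal control satisfies a polynomial equation of lower order, even with classical functions of time as coefficients (Theorem \ref{thm:main}).
\item The optimality system has no rational first integral independent of its Hamiltonian. A polynomial law that relates the state to the control along all optimal trajectories must involve a derivative of $\gamma$ of order at least $N-1$ (Corollary \ref{cor:main}).
\item An autonomous equation $\gamma^{(d)}=\Psi(\gamma,\dots,\gamma^{(d-1)})$, with $\Psi$ merely Borel, that holds for a set of initial states of positive measure must have $d\geq N$ (Theorem \ref{thm:Borel}).
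\end{enumerate}

Section \ref{sec:Prelim} fixes notation. Section \ref{sec:General} states the control problem and two general independence lemmas. Section \ref{sec:Application} applies them to prove the main results, and Section \ref{sec:Conclusion} discusses what remains open. Appendix \ref{app:Facts} states the facts from differential algebra that we cite, and Appendix \ref{app:Proofs} contains two technical proofs.

\section{Notation and Preliminary Results}\label{sec:Prelim}

Let $N=2n+1\geq 3$. Let $\bL$ be the skew-symmetric circulant matrix with $L_{ij}=(-1)^{j-i}$ for $i<j$, and let $\mathbf{M}=\frac12(\bL+\mathbf{1}\mathbf{1}^T-\mathbf{I})$. Strategy $i$ \emph{beats} $j$ if $L_{ij}=1$. The payoff matrix $\bL+\gamma\mathbf{M}$ pays $1+\gamma$ for a win and $-1$ for a loss. For $\bu$ in the simplex $\Delta_N$, put
\[
\bu^*=\tfrac1N\mathbf{1},\qquad \bx=\bu-\bu^*,\qquad q(\bu)=\sum_{i<j}u_iu_j=\frac nN-\frac12\norm{\bx}^2 .
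\]
The replicator dynamics are
\begin{equation}
\dot u_i=u_ia_i,\qquad a_i=\big((\bL+\gamma\mathbf{M})\bu\big)_i-\gamma q(\bu).
\label{eqn:Rep}
\end{equation}
Equivalently, $\dot\bu=\bF+\gamma\bG$, where
\begin{equation}
F_i=u_i(\bL\bx)_i,\qquad G_i=\tfrac12F_i+\tfrac12u_i\big(\norm{\bx}^2-x_i\big).
\label{eqn:FG}
\end{equation}

Each pair of strategies has a winner and a loser. Relative to the pair, a third strategy has one of four \emph{types}: ${+}{+}$, ${+}{-}$, ${-}{+}$ or ${-}{-}$. The first sign records whether it beats the winner, and the second whether it beats the loser.

\begin{lemma}\label{lem:Types}
Let $2\leq m<N$, and take types relative to $\{1,m\}$.
\begin{enumerate}
\item If $m$ is even, each $i$ with $1<i<m$ has type ${+}{+}$ or ${-}{-}$, and $m+1$ has type ${+}{-}$.
\item If $m$ is odd, each $i$ with $1<i<m$ has type ${+}{-}$ or ${-}{+}$, and $m+1$ has type ${+}{+}$.
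\end{enumerate}
Relative to $\{1,2\}$, every other strategy has type ${+}{-}$ or ${-}{+}$.
\end{lemma}
\begin{proof}
The product $L_{i1}L_{im}$ is $(-1)^m$ for $1<i<m$ and $-(-1)^m$ for $i>m$. Also, $m+1$ beats $m$, and $m$ is the winner of the pair when $m$ is even.
\end{proof}

Let $B\supseteq\CC$ be a differential field of meromorphic germs in the variable $t$, and let $f$ be a germ at the same point. The \emph{order} $\ord_Bf$ is the least $d$ such that a nonzero polynomial over $B$ vanishes at $(f,\dot f,\dots,f^{(d)})$. Differentiating a minimal such equation expresses all higher derivatives rationally in these, so
\begin{equation}
\ord_Bf=\trdeg_B B(f,\dot f,\ddot f,\dots).
\label{eqn:Ord}
\end{equation}

We call $B$ \emph{classical} if it is obtained from $\CC$ by finitely many extensions, each finite algebraic or strongly normal (see Appendix \ref{app:Facts}). A function is classical if it lies in such a field. This class contains everything built from $t$ by algebraic operations, integration, exponentiation, solving linear differential equations, and substitution into elliptic or abelian functions \cite{U90}.

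A \emph{logarithmic derivative} in a differential field $k$ is an element $\dot f/f$ with $f\in k\setminus\{0\}$. These form an additive group. We write $a\equiv b$ if $a-b$ is a logarithmic derivative.

\section{The Control Problem and Two General Lemmas}\label{sec:General}

Fix $r,t_f>0$. The problem posed in \cite{GF}, before quasi-linearization, is
\begin{equation}
\mathcal{C}_N=\left\{
\begin{aligned}
\min\;\;&\int_0^{t_f}\frac12\norm{\bu-\bu^*}^2+\frac r2\gamma^2\;dt\\
s.t.\;\;&\dot\bu=\bF(\bu)+\gamma\bG(\bu),\qquad \bu(0)=\bu_0 .
\end{aligned}\right.
\end{equation}
We take $\gamma\in L^2[0,t_f]$. An optimal control exists, because a minimizing sequence has a weakly convergent subsequence whose states converge uniformly in $\Delta_N$.

Use $u_2,\dots,u_N$ as coordinates, with co-state $\bl=(0,\lambda_2,\dots,\lambda_N)$. The Hamiltonian is
\begin{equation}
\mathcal{H}=\frac nN-q(\bu)+\frac r2\gamma^2+\sum_{i\geq2}\lambda_iu_ia_i .
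\label{eqn:Ham}
\end{equation}
Its minimum over $\gamma$ is
\begin{equation}
H=\frac12\norm{\bx}^2+\bl^T\bF-\frac1{2r}\big(\bl^T\bG\big)^2 ,
\label{eqn:H}
\end{equation}
and every optimal control satisfies the Euler--Lagrange conditions
\begin{equation}
\gamma=-\frac1r\bl^T\bG,\qquad \dot u_i=\frac{\partial H}{\partial\lambda_i},\qquad \dot\lambda_i=-\frac{\partial H}{\partial u_i},\qquad \bl(t_f)=\mathbf{0}.
\label{eqn:EL}
\end{equation}
These conditions are all that we use about optimality. Let $X$ denote this polynomial vector field, acting as a derivation on functions of the $2N-2$ phase variables. Its solutions are analytic. Along an optimal trajectory, $2H$ equals the constant $C=\norm{\bx(t_f)}^2$.

Our first lemma will show that a new strategy and its co-state are independent of the variables already present.

\begin{lemma}\label{lem:Affine}
Let $k$ be a differential field with $\CC\subseteq k\subseteq\CC((t))$, and let $c_0,c_1,c_2,b\in k$. Assume that:
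\begin{enumerate}
\item no nontrivial integer combination of $c_0,c_1,c_2$ is a logarithmic derivative in $k$;
\item the equation $\dot f+c_0f=b$ has no solution in $k$.
\end{enumerate}
Let $E_0,E_1,E_2,\mu\in\CC((t))$ satisfy $E_i\neq0$, $\dot E_i=c_iE_i$ and $\dot\mu+c_0\mu=b$. Let $\mathcal{T}$ be the smallest subfield of $\CC((t))$ that contains $k(E_1,E_2)$ and contains $f$ whenever it contains $\dot f$. Then $E_0$ and $\mu$ are algebraically independent over $\mathcal{T}$.
\end{lemma}
\begin{proof}
Say that a differential field $B$ between $k$ and $\CC((t))$ has property (P) if no nonzero integer multiple of $c_0$ is a logarithmic derivative in $B$, and $\dot f+c_0f=b$ has no solution in $B$.

\emph{Exponentials.} Suppose $\dot E/E=c\in B$, and no nonzero integer multiple of $c$ is a logarithmic derivative in $B$. Then $E$ is transcendental over $B$: if it had degree $d$, its norm would have logarithmic derivative $dc$. Expand elements of $B(E)$ as Laurent series $\sum f_iE^i$, with derivative $\sum(\dot f_i+icf_i)E^i$. Comparing coefficients gives two facts. If $\alpha\in B$ is a logarithmic derivative in $B(E)$, then $\alpha-ic$ is one in $B$ for some integer $i$. If $f\in B(E)$ solves $\dot f+c_0f=b$, then so does $f_0\in B$. Applying this to $E_1$ and then to $E_2$ shows that $k(E_1,E_2)$ has (P).

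\emph{Antiderivatives.} Suppose $B$ has (P), $\dot\sigma\in B$ and $\sigma\notin B$. Then $\sigma$ is transcendental over $B$, since otherwise it would differ from its normalized trace by a constant. Expand a nonzero $f\in B(\sigma)$ as $\sum_{i\leq d}f_i\sigma^i$ with $f_d\neq0$. If $\dot f=mc_0f$ with $m\in\mathbb{Z}$, then $\dot f_d=mc_0f_d$, so $m=0$. If $\dot f+c_0f=b$, then either $d>0$ and $\dot f_d=-c_0f_d$, or $d\leq0$ and $\dot f_0+c_0f_0=b$. Both contradict (P). Hence $B(\sigma)$ has (P). Each element of $\mathcal{T}$ lies in a finite tower of such extensions of $k(E_1,E_2)$, so $\mathcal{T}$ has (P).

By the first step, $E_0$ is transcendental over $\mathcal{T}$, and $\dot f+c_0f=b$ has no solution in $\mathcal{T}(E_0)$. If $\mu$ were algebraic over $\mathcal{T}(E_0)$, its normalized trace would be such a solution.
\end{proof}

The second lemma is a standard consequence of the theorem of Eagles and Jimenez. We derive it in Appendix \ref{app:Proofs}.

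\begin{lemma}\label{lem:Classical}
Let $K$ be a differential field of meromorphic germs that is finitely generated and purely transcendental over $\CC$. Suppose that no nonconstant $f\in K$ has $\dot f\in\CC$ or $\dot f/f\in\CC$. Then $\trdeg_BBK=\trdeg_\CC K$ for every classical field $B$.
\end{lemma}

\section{Application to Complete Odd Circulant Games}\label{sec:Application}

\subsection{Two Strategies and an Invader}

Suppose only two strategies are present. Let $y$ be the share of the loser and $w=1-y$ the share of the winner. In this subsection we eliminate the winner's coordinate instead of $u_1$, and we write $\ell$ for the co-state of $y$. Equations \ref{eqn:Rep} and \ref{eqn:Ham} give
\[
\dot y=-wy(1+\gamma y),\qquad \ell=\frac{r\gamma}{wy^2},\qquad H=\frac nN-wy-\frac{r\gamma}{y}-\frac{r\gamma^2}{2}.
\]
Put $s=1+\gamma y$. On the level $H=n/N-h$ we obtain
\begin{equation}
s^2=P(y)\triangleq1+\frac{2}{r}y^2(h-y+y^2),\qquad \dot y=-wys .
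\label{eqn:Curve}
\end{equation}
The polynomial $P$ has constant term $1$, no linear term and a nonzero cubic term, so it is not a square. Thus $k_h=\CC(y,s)$ is the function field of an irreducible curve. It is a differential field containing $\gamma$ and $\ell$, and $df=\dot f\,\omega$ for $f\in k_h$, where $\omega=-dy/(wys)$.

By Equation \ref{eqn:Rep}, the growth rate of an absent strategy depends only on its type. From $\dot y/y=-w-\gamma wy$ and $\dot w/w=(1+\gamma)y-\gamma wy$ we get $-\gamma wy\equiv w$ and $(1+\gamma)y\equiv-w$. Therefore
\begin{equation}
\begin{aligned}
a_{++}&=1+\gamma-\gamma wy\equiv 1+\gamma+w, &\qquad a_{+-}&=(1+\gamma)w-y-\gamma wy\equiv\gamma+3w,\\
a_{--}&=-1-\gamma wy\equiv-1+w, & a_{-+}&=-w+(1+\gamma)y-\gamma wy\equiv-w .
\end{aligned}
\label{eqn:Rates}
\end{equation}

\begin{lemma}\label{lem:Rates}
Let $h$ be transcendental over $\mathbb{Q}(r)$. If $c\in\CC$, $m_1,m_2\in\mathbb{Z}$ and $c+m_1\gamma+m_2w\equiv0$ in $k_h$, then $c=m_1=m_2=0$. Consequently, no nontrivial integer combination of three of the four rates in Expression \ref{eqn:Rates} is a logarithmic derivative in $k_h$.
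\end{lemma}
\begin{proof}
The statement is invariant under automorphisms of $\CC$ fixing $r$, so we may assume that $h$ is real and $h>1/4$. Suppose $df/f=(c+m_1\gamma+m_2w)\omega$. The left side has only simple poles, with integer residues.

At $(y,s)=(0,-1)$ we have $\gamma\sim-2/y$. There $\gamma\omega$ has a double pole, while $\omega$ and $w\omega$ have simple poles. Hence $m_1=0$. The residue at $(0,1)$ is $-(c+m_2)$, so $c\in\mathbb{Z}$. The residue at $(1,\kappa)$, where $\kappa=\sqrt{1+2h/r}$, is $c/\kappa$. Since $\kappa$ is irrational, $c=0$.

Now $df/f=-m_2\,dy/(ys)$. As $P>0$ on $\mathbb{R}$, we can restrict $f$ to the real branch $s=\sqrt{P(y)}$. Both ends of this branch tend to the same point at infinity, where $s/y^2=\sqrt{2/r}$. The form $dy/(ys)$ is regular there and at every point of the branch with $y\neq0$. Hence $\phi(y)=\log|f(y)/f(-y)|$ is smooth for $y>0$, and it tends to $0$ both as $y\to0$ and as $y\to\infty$. But
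\[
\phi'(y)=-\frac{m_2}{y}\left(P(y)^{-1/2}-P(-y)^{-1/2}\right),\qquad P(-y)-P(y)=\frac{4y^3}{r}>0 .
\]
So $\phi$ is strictly monotone unless $m_2=0$. This proves the first claim.

In the basis $1,\gamma,w$, the four reduced rates are $(1,1,1)$, $(0,1,3)$, $(-1,0,1)$ and $(0,0,-1)$. Any three of these are linearly independent.
\end{proof}

Next let $z$ be the share of an absent strategy and $\mu$ its co-state. Let $A$ be the loser's payoff against it, so that $A=-1$ for type ${+}{+}$ and $A=1+\gamma$ for type ${+}{-}$. With $w=1-y-z$, the loser's growth rate is $-w+Az-\gamma q$, and $\partial q/\partial z=w$ at $z=0$. The co-state equation at $z=0$ is therefore
\begin{equation}
\dot\mu+a\mu=b,\qquad b=w-\ell y(1+A-\gamma w)=w+\frac{r\gamma^2}{y}-\frac{r\gamma}{wy}(1+A)\in k_h,
\label{eqn:Invader}
\end{equation}
where $a$ is the rate of the absent strategy.

\begin{lemma}\label{lem:Resonance}
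Let $h$ be transcendental over $\mathbb{Q}(r)$. For the types ${+}{+}$ and ${+}{-}$, Equation \ref{eqn:Invader} has no solution in $k_h$.
\end{lemma}
\begin{proof}
Expand at $(y,s)=(0,1)$. Equation \ref{eqn:Curve} gives $r\gamma/y=h-y+O(y^2)$. Up to $O(y^2)$,
\begin{align*}
a_{++}&=1+\frac hr\,y, & b_{++}&=1+\Big(\frac{h^2}{r}-1\Big)y,\\
a_{+-}&=1+\Big(\frac hr-2\Big)y, & b_{+-}&=(1-2h)(1+y).
\end{align*}
The derivation is $-y(1+O(y))\,d/dy$. A solution in $k_h$ would be a Laurent series $\sum\mu_dy^d$. A leading term with $d<0$ would contribute $(1-d)\mu_dy^d\neq0$ to the left side, so the series has no pole. The constant terms give $\mu_0=b(0)$. In the coefficient of $y$, the unknown $\mu_1$ cancels, leaving $a'(0)b(0)=b'(0)$. This says $h^2-h=r$ for type ${+}{+}$, and $(1-2h)(3r-h)=0$ for type ${+}{-}$. Neither holds for transcendental $h$.
\end{proof}

Below, the two strategies present are always $1$ and some $m$. If $m$ is the winner, returning to the coordinates $u_2,\dots,u_N$ replaces $\mu$ by $\mu-\ell$. Since $\ell\in k_h$, this changes neither the form of Equation \ref{eqn:Invader} nor the conclusion of Lemma \ref{lem:Resonance}.

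\subsection{Adding Strategies One at a Time}

Shift time so that the terminal time is $t=0$, and consider the solution of $X$ with $\bu(0)=\bv$ and $\bl(0)=\mathbf{0}$. Fix a countable field $k_0$ with $\mathbb{Q}(r)\subseteq k_0\subseteq\CC$. Call $\bv$ \emph{generic} if $v_2,\dots,v_N$ are algebraically independent over $k_0$.

The real non-generic $\bv$ form a null set. The map $\bv\mapsto\bu(-t_f)$ is analytic on its open domain, so it takes null sets to null sets. Thus \emph{for almost every initial state, every optimal trajectory has a generic terminal state}.

\begin{proposition}\label{prop:Independent}
If $\bv$ is generic, then the functions $t,u_2,\dots,u_N,\lambda_3,\dots,\lambda_N$ are algebraically independent over $\CC$. Moreover, no nonzero polynomial over $k_0$ in the $2N-2$ phase variables vanishes along the solution.
\end{proposition}
\begin{proof}
First treat $v_2,\dots,v_N$ as indeterminates. The solution has components in $k_0[v_2,\dots,v_N][[t]]$, and $u_i=v_iU_i$, where $U_i=\exp\int_0^ta_i$ lies in the same ring. We prove by induction on $m$:
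\begin{quote}
$(S_m)$ After setting $v_{m+1}=\dots=v_N=0$, the series $t,U_2,\dots,U_m,\lambda_3,\dots,\lambda_m$ are algebraically independent over $\CC(v_2,\dots,v_m)$.
\end{quote}
Each $\lambda_i$ occurs in $H$ only through $\lambda_iu_i$. So after this substitution, the variables with index at most $m$ satisfy a closed system.

\emph{Base case.} Suppose there is a relation between $t$ and $U_2$. Give $v_2$ a value transcendental over $\mathbb{Q}(r)$ at which the relation stays nontrivial. The solution then generates a copy of $k_h$ in $\CC((t))$, with $h=v_2(1-v_2)$, and $U_2\in k_h$ is nonconstant. Hence $t$ is algebraic over $k_h$. Its normalized trace $f\in k_h$ satisfies $df=\omega$. This is impossible, because $\omega$ has a nonzero residue.

\emph{Reduction to two strategies.} Assume $(S_m)$, put $j=m+1$, and suppose $(S_j)$ fails. Take a relation with coefficients in $\CC[v_2,\dots,v_j]$, not all divisible by $v_j$, and set $v_j=0$. This gives
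\begin{equation}
\sum_{\alpha,\beta}g_{\alpha\beta}\,U_j^\alpha\lambda_j^\beta=0,
\label{eqn:Relation}
\end{equation}
where each $g_{\alpha\beta}$ is a polynomial in $v_2,\dots,v_m$ and the series listed in $(S_m)$. By $(S_m)$, the $g_{\alpha\beta}$ are not all zero as series.

Expand in powers of $\bv'=(v_2,\dots,v_{m-1})$. Choose a monomial in $\bv'$ of least total degree that occurs in some $g_{\alpha\beta}$, and let $\bar g_{\alpha\beta}\in\CC[v_m][[t]]$ be its coefficients. Its coefficient in Equation \ref{eqn:Relation} is
\begin{equation}
\sum_{\alpha,\beta}\bar g_{\alpha\beta}\,\bar U_j^\alpha\bar\lambda_j^\beta=0,
\label{eqn:EdgeRelation}
\end{equation}
where $\bar U_j,\bar\lambda_j$ are the values at $\bv'=\mathbf{0}$. Give $v_m$ a value transcendental over $\mathbb{Q}(r)$ at which some $\bar g_{\alpha\beta}$ stays nonzero. At $\bv'=\mathbf{0}$ only strategies $1$ and $m$ are present, and $u_m,\lambda_m$ generate a copy of $k_h$ with $h=v_m(1-v_m)$.

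By Lemma \ref{lem:Types}, the strategies $1<i<m$ fall into two types, with rates $c_1$ and $c_2$. Strategy $j$ has a third type, ${+}{+}$ or ${+}{-}$, with rate $c_0$. Lemmas \ref{lem:Rates} and \ref{lem:Resonance} give the hypotheses of Lemma \ref{lem:Affine}, with $E_i=\exp\int_0^tc_i$. So $\bar U_j$ and $\bar\lambda_j$ are algebraically independent over the field $\mathcal{T}$ of that lemma. This contradicts Equation \ref{eqn:EdgeRelation} once we show that $\bar g_{\alpha\beta}\in\mathcal{T}$.

\emph{The variational equations.} It suffices to show that all Taylor coefficients in $\bv'$ of $u_i$ and $\lambda_i$, for $i\leq m$, lie in $\mathcal{T}$. We use the following observation. If $\xi\in\CC((t))$ satisfies $\dot\xi=\pm c_e\xi+g$, with $e\in\{1,2\}$ and $g\in\mathcal{T}$, then $E_e^{\mp1}\xi$ has derivative in $\mathcal{T}$, and so $\xi\in\mathcal{T}$.

In degree zero, $u_m,\lambda_m\in k_h$ and the other $u_i$ vanish. The other $\lambda_i$ lie in $\mathcal{T}$ by Equation \ref{eqn:Invader} and the observation. In positive degree, the vector $\bm\xi$ of coefficients of a given monomial satisfies $\dot{\bm\xi}=\mathbf{A}\bm\xi+\mathbf{g}$. Here $\mathbf{A}$ is the Jacobian of the system along the degree zero solution, and $\mathbf{g}$ is polynomial in coefficients of lower degree. By induction on the degree, both have entries in $\mathcal{T}$.

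Order the variables as $(u_i)_{1<i<m}$, then $(u_m,\lambda_m)$, then $(\lambda_i)_{1<i<m}$. Since $\lambda_i$ occurs in $H$ only through $\lambda_iu_i$, the matrix $\mathbf{A}$ is block lower triangular. Its first and last diagonal blocks are $\operatorname{diag}(a_i)$ and $\operatorname{diag}(-a_i)$, with $a_i\in\{c_1,c_2\}$, and the observation handles these. The middle block is the linearization of a planar Hamiltonian system. It has trace zero and the solution $(\psi_1,\psi_2)=(\dot u_m,\dot\lambda_m)\in k_h^2$, with $\psi_1\neq0$. If $(\xi_1,\xi_2)$ solves it with forcing in $\mathcal{T}$, then $\psi_1\xi_2-\psi_2\xi_1$ has derivative in $\mathcal{T}$, and then so does $\xi_1/\psi_1$. Thus $\xi_1,\xi_2\in\mathcal{T}$. Solving the three blocks in order proves $(S_j)$.

\emph{Generic values.} By $(S_N)$, any finite set of monomials in $t,u_2,\dots,u_N,\lambda_3,\dots,\lambda_N$ is linearly independent over $\CC(v_2,\dots,v_N)$. The matrix of their Taylor coefficients in $t$ therefore has a nonzero maximal minor in $k_0[v_2,\dots,v_N]$. This minor does not vanish at a generic $\bv$, which proves the first claim.

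The field generated over $k_0$ by the solution contains $2N-3$ functions independent over $\CC$. It also contains the constant $H=n/N-q(\bv)$, which is transcendental over $k_0$. So it has transcendence degree $2N-2$ over $k_0$, which is the second claim.
\end{proof}

\subsection{The Order of the Optimal Control}

For generic $\bv$, let $K=\CC(\bu,\bl)$ be the differential field generated by the solution. Since $H$ is conserved, Proposition \ref{prop:Independent} gives $\trdeg_\CC K=2N-3$.

\begin{lemma}\label{lem:NoExp}
The field $K$ satisfies the hypotheses of Lemma \ref{lem:Classical}.
\end{lemma}
\begin{proof}
The fields $\bF$ and $\bG$ have linear parts $\bL\bx/N$ and $(\bL\bx-\bx)/2N$, so they are linearly independent over $\CC(\bu)$. Extend $\pi_1=\bl^T\bF$ and $\pi_2=\bl^T\bG$ to a basis $\pi_1,\dots,\pi_{N-1}$ of the linear forms in $\bl$ over $\CC(\bu)$. With $h=q(\bv)$, the energy relation is
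\begin{equation}
\pi_1-\frac{\pi_2^2}{2r}-q(\bu)+h=0 .
\label{eqn:Level}
\end{equation}
It eliminates $\pi_1$, so $K$ has $2N-3$ generators and is purely transcendental. Proposition \ref{prop:Independent} gives $t\notin K$, so no nonconstant $f\in K$ has $\dot f\in\CC$.

To exclude exponentials, we expand around the pair $\{1,2\}$. Let
\[
\mathcal{R}=k_h[\lambda_3,\dots,\lambda_N][[u_3,\dots,u_N]],\qquad u_2=w\in k_h .
\]
At $u_3=\dots=u_N=0$, Equation \ref{eqn:Level} has the root $\lambda_2=-\ell$, at which $\partial H/\partial\lambda_2=\dot w$ is a nonzero element of $k_h$. By Hensel's lemma it lifts to a root $\lambda_2\in\mathcal{R}$. The left side of Equation \ref{eqn:Level} is monic and linear in $\pi_1$, hence irreducible in $\CC(\bu)[\bl]$. By Gauss's lemma it is irreducible as a polynomial in $\lambda_2$ over $\CC(\bu,\lambda_3,\dots,\lambda_N)$. So this root embeds $K$ in the fraction field of $\mathcal{R}$.

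The equations for $u_2,\dots,u_N,\lambda_3,\dots,\lambda_N$ define a derivation $X$ of $\mathcal{R}$ that agrees with the derivation of $K$. Up to terms that raise the degree in $u_3,\dots,u_N$, it is the derivation of $k_h$ plus
\[
\sum_{i\geq3}\left(a_iu_i\frac{\partial}{\partial u_i}+(b_i-a_i\lambda_i)\frac{\partial}{\partial\lambda_i}\right),\qquad a_i,b_i\in k_h .
\]
Define the leading term of a nonzero element of $\mathcal{R}$ by taking the lowest monomial in the $u_i$, and then the highest monomial in the $\lambda_i$, both in graded lexicographic order. Leading terms multiply. If $W$ has leading term $g\,\bu^\alpha\bl^\beta$, then
\[
XW=\Big(\dot g+\sum_{i\geq3}(\alpha_i-\beta_i)a_i\,g\Big)\bu^\alpha\bl^\beta+\text{later terms}.
\]
Suppose $f=W_1/W_2\neq0$ satisfies $\dot f=cf$ with $c\in\CC$. Comparing leading terms in $W_2XW_1-W_1XW_2=cW_1W_2$ gives $c\equiv\sum_i\nu_ia_i$ for some integers $\nu_i$. By Lemma \ref{lem:Types} and Expression \ref{eqn:Rates}, each $a_i$ is congruent to $\gamma+3w$ or to $-w$. Lemma \ref{lem:Rates} gives $c=0$, so $f$ is constant.
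\end{proof}

It remains to show that the scalar control reveals all of the state and co-state, up to finite ambiguity. The next lemma is proved in Appendix \ref{app:Proofs} from the quadratic part of the Lie bracket of $\bF$ and $\bG$, which quasi-linearization discards.

\begin{lemma}\label{lem:Observe}
Regard $\gamma=-\bl^T\bG/r$ as a polynomial on phase space. The polynomials $\gamma,X\gamma,X^2\gamma,\dots$ have a Jacobian of generic rank $2N-2$. Their restrictions to $\bl=\mathbf{0}$ have a Jacobian of generic rank $N-1$.
\end{lemma}

\begin{theorem}\label{thm:main}
Let $N\geq3$ be odd and let $r,t_f>0$.
\begin{enumerate}
\item There is a real polynomial $\Phi$, depending only on $N$ and $r$, such that every optimal control of $\mathcal{C}_N$ satisfies
\[
\Phi\big(C,\gamma,\dot\gamma,\dots,\gamma^{(2N-3)}\big)=0,\qquad C=\norm{\bx(t_f)}^2 .
\]
For every value of $C$, the polynomial $\Phi(C,\cdot)$ is nonzero.
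\item For almost every $\bu_0\in\Delta_N$, every optimal control has $\ord_B\gamma=2N-3$, for every classical field $B$ of germs at any point of $[0,t_f]$. In particular, $\gamma$ is not a classical function.
\end{enumerate}
\end{theorem}
\begin{proof}
The $2N-1$ polynomials $2H,\gamma,X\gamma,\dots,X^{2N-3}\gamma$ in $2N-2$ variables satisfy an irreducible real relation $\Phi$. If $\Phi(C_0,\cdot)$ were zero, then $\Phi$ would be a constant multiple of $C-C_0$, and $H$ would be constant on phase space. This proves the first part.

For the second, we may assume that the terminal state is generic. By Lemma \ref{lem:Observe}, the rational function field of phase space over $k_0$ is algebraic over $k_0(\gamma,X\gamma,\dots)$. By Proposition \ref{prop:Independent}, evaluation along the trajectory embeds that field in $K$. Hence $K$ is algebraic over $\CC(\gamma,\dot\gamma,\dots)$. By analyticity, we may regard $K$ as a field of germs at any point of the time interval. Equation \ref{eqn:Ord} and Lemmas \ref{lem:Classical} and \ref{lem:NoExp} now give
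\[
\ord_B\gamma=\trdeg_BBK=\trdeg_\CC K=2N-3 .
\]
A classical function has order $0$ over some classical field, so $\gamma$ is not classical.
\end{proof}

For ordinary rock-paper-scissors the order is three, so there is no exact analogue of Equation \ref{eqn:GF} even in the smallest game. Some exceptional initial states are unavoidable: if only two strategies are present, Equation \ref{eqn:Curve} gives order at most one.

When the Lie bracket vanishes, \cite{GF} expresses $\dot\gamma$ as a function of the state alone. The second part of the next corollary shows what replaces this law.

\begin{corollary}\label{cor:main}
Let $N\geq3$ be odd and let $r,t_f>0$.
\begin{enumerate}
\item Every rational first integral of $X$ is algebraic over $\CC(H)$.
\item The least $d$ for which a nonzero polynomial in $u_2,\dots,u_N,\gamma,\dots,\gamma^{(d)}$ vanishes along all optimal trajectories is $N-1$.
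\end{enumerate}
\end{corollary}
\begin{proof}
Suppose a rational first integral is algebraically independent of $H$, and let $k_0$ contain its coefficients. For generic $\bv$, the field $k_0(\bu,\bl)$ has transcendence degree $2N-2$ and contains two constants algebraically independent over $k_0$. Then $\trdeg_\CC K\leq2N-4$, a contradiction.

Since $k_0$ may contain the coefficients of any given polynomial, Proposition \ref{prop:Independent} also shows that a relation valid along all optimal trajectories is an identity on phase space. Take such an identity with $d$ least. Then $X^d\gamma$ is algebraic over $\CC(\bu,\gamma,\dots,X^{d-1}\gamma)$. Since $X\bu=\bF+\gamma\bG$, so are all higher derivatives. Lemma \ref{lem:Observe} gives $N-1+d\geq2N-2$. Conversely, for $d=N-1$ there are $2N-1$ polynomials in $2N-2$ variables, so a relation exists.
\end{proof}

\subsection{Equations That Are Not Polynomial}

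We now allow arbitrary autonomous equations, provided that one equation serves many initial states.

\begin{theorem}\label{thm:Borel}
Let $N\geq3$ be odd and let $r,t_f>0$. Choose an optimal control for each initial state in a subset of $\Delta_N$ of positive measure. If all these controls satisfy $\gamma^{(d)}=\Psi(\gamma,\dots,\gamma^{(d-1)})$ for one Borel function $\Psi$, then $d\geq N$.
\end{theorem}
\begin{proof}
Let $\Gamma(t,\bv)$ be the control along the solution with $\bu(0)=\bv$ and $\bl(0)=\mathbf{0}$. It is analytic on a connected open subset of $\mathbb{R}^N$. Put $\theta_k=d(\partial_t^k\Gamma)$. At $t=0$ we have $\theta_0=r^{-1}\bx^T\bG\,dt$, which is nonzero for generic $\bv$. By the second statement of Lemma \ref{lem:Observe}, the $\theta_k$ span the cotangent space at some such point.

Suppose that some $\theta_k$ with $k<N$ were a combination of its predecessors, with coefficients that are quotients of analytic functions. Applying $\partial_t$ would put all later forms in the same span, which is impossible. So the map
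\[
(t,\bv)\mapsto(\Gamma,\partial_t\Gamma,\dots,\partial_t^{N-1}\Gamma)
\]
is a local diffeomorphism off a null set, and preimages of null sets under it are null.

The set $\mathcal{V}$ of terminal states of the chosen trajectories is not null, because its image under $\bv\mapsto\bu(-t_f)$ is not null. Hence the image of $(-t_f,0)\times\mathcal{V}$ is not null in $\mathbb{R}^N$. An equation with $d<N$ would confine this image to a cylinder over the graph of $\Psi$, which is null.
\end{proof}

This bound is attained locally. Near any point where the map above is a local diffeomorphism, $\partial_t^N\Gamma$ is an analytic function of the lower derivatives.

\section{Discussion and Future Directions}\label{sec:Conclusion}

The Euler--Lagrange system of $\mathcal{C}_N$ has dimension $2N-2$, and conservation of the Hamiltonian lowers this by one. For almost every initial state, we have shown that no further reduction of the control to a polynomial equation with classical coefficients is possible. This includes initial states arbitrarily close to equilibrium. The equation of fixed order and the closed form in \cite{GF} therefore do not extend to the exact problem. Our results concern exact equations, and they do not limit the accuracy of quasi-linearization as an approximation.

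It would be natural to decide whether the order is $2N-3$ for other tournaments. Our induction needs each new strategy to be distinguished from the earlier ones by a single pair, as in Lemma \ref{lem:Types}. When no such ordering exists, one would have to expand around larger faces of the simplex. It would also be useful to know the degree of $\Phi$, and to describe the interior initial states at which the order drops.

\appendix

\section{Facts from Differential Algebra}\label{app:Facts}

Let $B$ be a differential field with constants $\CC$. A finitely generated differential extension $E/B$ is \emph{strongly normal} if it has the same constants and the following holds: for every differential $B$-embedding $\sigma$ of $E$ into a differential extension $\mathcal{U}$ of $E$, the image $\sigma E$ lies in the field generated by $E$ and the constants of $\mathcal{U}$. Picard--Vessiot extensions are examples.

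We use the standard fact that a differential field and the constants of any differential extension are linearly disjoint over the constants of the smaller field \cite{K73}. Two fields are \emph{free} over a common subfield if a transcendence basis of one remains algebraically independent over the other.

The following theorem is due to Eagles and Jimenez \cite{EJ24}, and to Rosenlicht \cite{R74} in transcendence degree one. We state the case of \cite[Corollary 1.3]{KS25} that we need.

\begin{theorem}\label{thm:EJ}
Let $K$ and $E$ be differential fields, finitely generated over $\CC$, with constants $\CC$, and free over $\CC$ in a common differential extension. Suppose $K$ is purely transcendental over $\CC$. If $KE$ has a constant outside $\CC$, then some nonconstant $f\in K$ satisfies $\dot f=1$ or $\dot f/f\in\CC\setminus\{0\}$.
\end{theorem}

\section{Technical Proofs}\label{app:Proofs}

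\begin{proof}[Proof of Lemma \ref{lem:Classical}]
We must show that $K$ is free over $\CC$ from each field in a classical tower. Algebraic extensions preserve this. So suppose that $K$ is free from $B$, and that $E/B$ is strongly normal.

Choose a copy $\tilde E$ of $E$ over $B$, inside a differential extension of $KE$, that is free from $KE$ over $B$. To construct it, take the fraction field of $KE\otimes_BE$ modulo a minimal prime, which is a differential ideal in characteristic zero. Then $K$ and $\tilde E$ are free over $\CC$. By Theorem \ref{thm:EJ}, the constants of $K\tilde E$ are $\CC$.

Strong normality gives $E\subseteq\tilde E(\mathbf{c})$ for a finite tuple $\mathbf{c}$ of constants. By linear disjointness, $\mathbf{c}$ has the same transcendence degree over $K\tilde E$ as over $\CC$, and hence as over $\tilde E$. Counting transcendence degrees shows that $K$ is free from $\tilde E(\mathbf{c})$ over $\CC$. It is therefore free from $E$.
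\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:Observe}]
Use the coordinates $\bx,\bp\in\mathbf{1}^\perp$, where $\bp$ is the orthogonal projection of $\bl$. Write $O(k)$ for terms of total degree at least $k$, and $\circ$ for the entrywise product. We show that suitable linear combinations of the $X^k\gamma$ have independent lowest order terms.

\emph{Step 1: the cubic terms.} As in \cite{GF}, differentiating $r\gamma=-\bp^T\bG$ gives
\[
rX\gamma=\bx^T\bG+\bp^T\big((D\bF)\bG-(D\bG)\bF\big).
\]
By Equation \ref{eqn:FG},
\[
\bF=\tfrac1N\bL\bx+\bx\circ\bL\bx,\qquad 2\bG-\bF=-\tfrac1N\bx+\tfrac1N\norm{\bx}^2\mathbf{1}-\bx\circ\bx+O(3).
\]
Since $\bL\mathbf{1}=\mathbf{0}$ and $\bx^T\bL\bx=0$, the bracket is $\frac1{2N}\big(\bx\circ\bL\bx-\bL(\bx\circ\bx)\big)+O(3)$. Thus
\begin{align*}
2Nr\,\gamma&=Y+O(3), & Y&=\bp^T(\bx-\bL\bx),\\
2Nr\,X\gamma&=-\norm{\bx}^2+Z+(\text{a cubic in }\bx)+O(4), & Z&=\bp^T\big(\bx\circ\bL\bx-\bL(\bx\circ\bx)\big).
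\end{align*}

The linear part of $X$ is $D_0+D_1$, where
\[
D_0\bx=\tfrac1N\bL\bx,\qquad D_0\bp=\tfrac1N\bL\bp,\qquad D_1\bx=\mathbf{0},\qquad D_1\bp=-\bx .
\]
These derivations commute. On cubic forms, $D_0$ is diagonalizable and $D_1$ is nilpotent. Also, $X\norm{\bx}^2$ is a cubic in $\bx$ plus $O(4)$. Therefore
\[
2Nr\,X^{k+2}\gamma=(D_0+D_1)^kR+O(4),\qquad R=D_0Z+S,
\]
for some cubic form $S$ in $\bx$ alone.

Let $\mathcal{W}$ be the complex span of the forms $(D_0+D_1)^kR$. By the Jordan decomposition, $\mathcal{W}$ is invariant under $D_1$ and under the spectral projections of $D_0$. Let a subscript $\Omega$ denote the component with $D_0$-eigenvalue $\mathrm{i}\Omega/N$. Then $\mathcal{W}$ contains
\[
R_\Omega=\frac{\mathrm{i}\Omega}{N}Z_\Omega+S_\Omega\qquad\text{and}\qquad D_1R_\Omega=-\frac{\mathrm{i}\Omega}{N}V_\Omega,\quad\text{where }V_\Omega=Z_\Omega\big|_{\bp=\bx}.
\]
It suffices to find one $\bx$ at which:
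\begin{enumerate}
\item[(a)] the differentials of the $V_\Omega$, for $\Omega\neq0$, have rank $N-1$;
\item[(b)] $Y$ and the $Z_\Omega$, for $\Omega\neq0$, have rank $N-1$ as linear forms in $\bp$.
\end{enumerate}
Indeed, the Jacobian of $Y$, the $R_\Omega$ and the $V_\Omega$ is then block triangular of rank $2N-2$. A nonzero maximal minor is the lowest order term of the Jacobian determinant of the corresponding combinations of the $X^k\gamma$. This gives the first claim. The $V_\Omega$ do not involve $\bp$, so (a) gives the second claim in the same way.

\emph{Step 2: Fourier coordinates.} Let $\zeta=e^{-2\pi\mathrm{i}n/N}$, a primitive $N$th root of unity. Write $x_j=\sum_a\hat x_a\zeta^{aj}$ and $p_j=\sum_a\hat p_a\zeta^{aj}$, where $a$ runs over the nonzero residues modulo $N$. The eigenvalue of $\bL$ on mode $a$ is
\[
\sum_{d=1}^{N-1}(-\zeta^a)^d=\frac{1-\zeta^a}{1+\zeta^a}=\mathrm{i}\tau_a,\qquad \tau_a=\tan\frac{\pi na}{N}.
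\]
Consequently,
\begin{equation}
Y=N\sum_a(1+\mathrm{i}\tau_a)\hat p_a\hat x_{-a},\qquad
Z_\Omega=\frac{\mathrm{i}N}{2}\sum_{\substack{a+b+c=0\\ \tau_a+\tau_b+\tau_c=\Omega}}(\Omega+\tau_a)\,\hat p_a\hat x_b\hat x_c .
\label{eqn:Fourier}
\end{equation}
Call a multiset $\{a,b,c\}$ of nonzero residues with sum zero a \emph{triple}, and call $\tau_a+\tau_b+\tau_c$ its \emph{frequency}. By the addition formula for the tangent, the frequency also equals $\tau_a\tau_b\tau_c$.

Put $\vartheta=\pi/2N$. For $1\leq a\leq N-1$, we have $\tau_a=\cot a\vartheta>0$ if $a$ is odd, and $\tau_a=-\tan a\vartheta<0$ if $a$ is even. The $\tau_a$ are distinct, and $\tau_1|\tau_a|\geq\cot\vartheta\tan2\vartheta>1$.

The triples containing $1$ are $T_a=\{1,a,-a-1\}$ for $1\leq a\leq N-2$. Since $\tau_a$ and $\tau_{-a-1}$ have the same sign, the frequency of $T_a$ is $\Omega_a=\tau_1|\tau_a||\tau_{-a-1}|$. It follows that
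\begin{equation}
\Omega_a>0\qquad\text{and}\qquad\Omega_a+\tau_e>0\quad\text{for all }e\in T_a .
\label{eqn:Positive}
\end{equation}
The number $\Omega_a$ determines both the sum and the product of $\tau_a$ and $\tau_{-a-1}$, so it determines $T_a$. Triples containing $-1$ have negative frequency. Hence $\pm T_a$ is the only triple of frequency $\pm\Omega_a$ that contains $1$ or $-1$.

\emph{Step 3: the rank.} Set $\hat x_{\pm1}=\rho$ and all other $\hat x_a=1$, and let $\rho\to\infty$. Use the variables $\eta_a=d\hat x_a/\hat x_a$ for (a), and $\eta_a=\hat p_a/\hat x_a$ for (b). Divide $dV_{\pm\Omega_a}$ and $Z_{\pm\Omega_a}$ by $\prod_{e\in\pm T_a}\hat x_e$. By Step 2, only the triple $\pm T_a$ survives in the limit. By Equations \ref{eqn:Fourier} and \ref{eqn:Positive}, the limits are nonzero multiples of
\begin{equation}
\alpha_a\eta_{\pm1}+\beta_a\eta_{\pm a}+\delta_a\eta_{\mp(a+1)},\qquad 1\leq a\leq N-2,
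\label{eqn:Limit}
\end{equation}
where $\alpha_a,\beta_a,\delta_a$ are positive and do not depend on the sign. In case (a), all three equal $1$. It is enough to show that the limiting forms have no common zero other than $\bm\eta=\mathbf{0}$.

Suppose the forms in Expression \ref{eqn:Limit} vanish, and put $o_a=\eta_a-\eta_{-a}$. Subtracting gives $\delta_ao_{a+1}=\alpha_ao_1+\beta_ao_a$. So each of $o_1,\dots,o_{N-1}$ is a positive multiple of $o_1$. Since $o_{N-1}=-o_1$, they all vanish. Thus $\eta_a=\eta_{-a}$, and Expression \ref{eqn:Limit} determines every $\eta_a$ linearly from $\eta_1$.

In case (a), this recursion gives $\eta_a=\eta_1$ for odd $a$ and $\eta_a=-2\eta_1$ for even $a$. Since $N-1$ is even and $\eta_{N-1}=\eta_1$, we get $\eta_1=0$. In case (b), we have the additional form
\[
\lim_{\rho\to\infty}\frac{Y}{N\rho^2}=(1+\mathrm{i}\tau_1)\eta_1+(1-\mathrm{i}\tau_1)\eta_{-1}=2\eta_1,
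\]
so again $\eta_1=0$. In both cases $\bm\eta=\mathbf{0}$. Therefore (a) and (b) hold for all large $\rho$.
\end{proof}

\end{document}
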